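\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\cl}{cl}

\title{\bf How Many Stages Does Sequential Healthcare Rationing Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reserve system usually admits many sets of agents who could be served in a way that respects eligibility and priorities and allocates as many units as possible. We call these sets targets. The Sequential Category Updating (SCU) rule of Sun selects one target through a precedence order, in which a category may be divided into several stages. We study how many stages it needs to reach every target when there are $k$ categories with strict priorities.
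If the stages may depend on the instance and the target, the answer is exactly $2k-1$: any one category can stay whole, and every other category needs at most two stages. The previously known construction uses one stage per unit. With $2k-m$ stages, where $2\le m\le k$, the worst-case fraction of a target left unserved is exactly $m/(4k)$ for even $m$, and is within a factor $1-1/m^2$ of this value for odd $m$.
If the sequence of categories is fixed and only the stage sizes are chosen, every target of every instance is reachable if and only if the sequence contains all permutations of the categories as subsequences. This takes $(1-o(1))k^2$ stages. We also find the exact worst-case loss of every other sequence that contains all categories.
\end{abstract}

\section{Introduction}

When vaccines or ventilators are scarce, a reserve system lets an authority honor several ethical principles at once. The units are distributed among categories, and each category ranks its own eligible patients \citep{PSUY}. Four axioms are standard in this setting: eligibility compliance, respect for priorities, non-wastefulness and maximum cardinality \citep{PSUY,AB}. They do not determine who is served. We call a set of agents a \emph{target} if some matching satisfying the four axioms serves exactly that set.

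\citet{Sun} gives two rules for this problem. Maximum Matching Adjustment can produce every target, through the choice of its initial matching. Sequential Category Updating (SCU) has stronger incentive and consistency properties, but it produces a single target for each precedence order. Its flexibility comes from dividing categories. The hybrid policy of \citet{AB} processes part of the open category first and the remainder last, and Sun's model allows such parts to be placed anywhere in the order.

If every category is divided into single units, every target can be reached by sequential processing \citep{BEK}. A policy for a million doses may then have a million stages, whereas a policy that must be explained to the public should have few. This leads to our first question: \emph{How many stages does SCU need to reach every target, and how much is lost with fewer?}

The hybrid policy has a further attraction. Its sequence of categories never changes, and the authority only adjusts the numbers. Our second question is therefore: \emph{Which fixed sequences of categories reach every target through the choice of stage sizes alone?}

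\begin{table}[tb]
\centering
\begin{tabular}{llll}
\toprule
\textbf{sequence} & \textbf{stages} & \textbf{worst-case loss} & \textbf{source}\\
\midrule
chosen & one per unit & $0$ & \citep{BEK}\\
chosen & $2k-1$ & $0$ & Theorem~\ref{thm:exact}\\
chosen & $2k-m$, $m$ even & $\frac{m}{4k}$ & Corollary~\ref{cor:trade}\\[2pt]
chosen & $2k-m$, $m$ odd & between $(1-\frac1{m^2})\frac{m}{4k}$ and $\frac{m}{4k}$ & Corollary~\ref{cor:trade}\\
\midrule
fixed & any sequence of depth $d<k$ & $\frac1{d+1}$ & Theorem~\ref{thm:word}\\[2pt]
fixed & any sequence of depth $k$ & $0$ & Theorem~\ref{thm:word}\\
\bottomrule
\end{tabular}
\caption{The fraction of a target that the best schedule leaves unserved, in the worst case over systems with $k$ categories and strict priorities. Here $2\le m\le k$. Depth is introduced in Definition~\ref{def:depth}.}
\label{tab}
\end{table}

Table~\ref{tab} collects our answers. They assume strict priorities, and they concern who is served, not the category through which each agent is served.

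\begin{itemize}
\item \textbf{First,} every target is served by SCU under a schedule that keeps any prescribed category whole and divides each other category at most once (Theorem~\ref{thm:exact}). The schedule can be found in polynomial time. It has at most $2k-1$ stages, however many agents and units there are.

\item \textbf{Second,} the bound $2k-1$ cannot be improved, even when all categories share one priority order (Theorem~\ref{thm:lower}). We also determine the cost of dividing fewer categories. If a set $U$ of categories must stay whole and the others may be divided once, the loss is at most a quarter of the units that the target matching allocates through $U$ (Theorem~\ref{thm:partial}). The constant is optimal whenever $|U|\ge2$.

\item \textbf{Third,} we determine the exact worst-case loss of every fixed sequence containing all categories (Theorem~\ref{thm:word}). A fixed sequence that reaches all targets needs $(1-o(1))k^2$ stages, even if it is designed for one known instance (Theorem~\ref{thm:single}).
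\end{itemize}

\section{Related Work}

Several descriptions of the admissible outcomes are known. \citet{PSUY} obtain the matchings satisfying the first three axioms by varying the preferences used in deferred acceptance. For all four axioms, \citet{AB} vary a baseline order over agents, and \citet{Sun} varies an initial matching. The closest result to ours is due to \citet{BEK}, who show that every target is served by a serial dictatorship of the individual units. A similar statement about picking sequences is known in fair division \citep{BK}. All of these descriptions grow with the number of agents or units. Ours consists of at most $2k-1$ categories and integers.

Precedence orders over slots are studied by \citet{KS} and \citet{DKPS}. \citet{DIY} extend SCU to classes of categories with a common priority and to markets with many schools, taking the order as a policy input. \citet{Del} avoids the order by processing categories simultaneously. A two-category instance of his, reproduced in \citep[Figure~2]{BEK}, is essentially the smallest case of our lower bound. \citet{CR} study the loss of the best serial dictatorship in several optimization problems. The case of Theorem~\ref{thm:partial} in which nothing is divided is a question of that kind. Our concern is how the loss falls to zero as divisions are allowed.

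We borrow two techniques. Recursion on tight sets is familiar from the inductive proof of Hall's theorem. Promoting unsuccessful participants comes from \citet{Kir} and \citet{Kav}, and the upper bound in Theorem~\ref{thm:word} adapts Kavitha's argument that several levels of promotion exclude short augmenting paths. The matroid facts we use can be found in \citep{Ox}.

\section{Preliminaries}

A reserve system $R=(I,C,q,\succ)$ has a finite set $I$ of agents and a set $C$ of $k$ categories. Category $c$ has capacity $q_c$ and a strict priority order $\succ_c$. Its \emph{list} consists of its eligible agents in decreasing priority. A matching $\mu$ gives the categories pairwise disjoint sets of agents $\mu(c)$ with $|\mu(c)|\le q_c$. We write $\mu(A)=\bigcup_{c\in A}\mu(c)$ and say that $\mu$ \emph{serves} $\mu(C)$. For a vector $b$ we write $b(A)=\sum_{c\in A}b_c$.

\subsection{Axioms, Targets and Schedules}

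All matchings in this paper \emph{comply with eligibility}: $\mu(c)$ is contained in the list of $c$. A matching \emph{respects priorities} if every agent ranked by $c$ above a member of $\mu(c)$ is served. It is \emph{non-wasteful} if every category with an unserved eligible agent is full. It has \emph{maximum cardinality} if no matching serves more agents, which implies non-wastefulness.

\begin{definition}[Target]
A set $S\subseteq I$ is a target if $S=\nu(C)$ for a matching $\nu$ satisfying the four axioms. We call $\nu$ a witness for $S$.
\end{definition}

\begin{definition}[Schedule]
A schedule is a sequence of stages $(c_1,s_1),\dots,(c_n,s_n)$ with $c_j\in C$ and integer sizes $s_j\ge0$, such that the sizes of the stages of each category $c$ sum to $q_c$. Its word is $c_1\cdots c_n$. A category is whole if it has at most one stage.
\end{definition}

Fix any set $C^*\subseteq C$ of preferential treatment categories. Our results hold for every such choice. A schedule defines a sequential reserve system in the sense of \citep{Sun}: each stage becomes a category whose capacity is its size, and it inherits its list and its preferential status. Call a matching of this system \emph{optimal} if it maximizes both the number of agents served and the number served through preferential stages. An optimal matching exists \citep[Lemma~1]{Sun}.

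The \emph{SCU rule} visits the stages in order and scans the list of each. It commits an uncommitted agent to the current stage whenever some optimal matching contains this pair together with all earlier commitments. The final commitments form an optimal matching \citep[Lemma~3]{Sun}.

A schedule \emph{misses} the members of a target $S$ whom SCU does not serve. Since SCU serves exactly $|S|$ agents, a schedule that misses nobody serves exactly $S$. We then say that it \emph{reaches} $S$.

\begin{example}[Instance from \citep{Del}]
Let $q_{c_1}=q_{c_2}=2$, with lists $i_1,i_2,i_3,i_4$ for $c_1$ and $i_1,i_2,i_5,i_6$ for $c_2$. The set $S=\{i_1,i_2,i_3,i_5\}$ is a target. With both categories whole, SCU serves $\{i_1,i_2,i_5,i_6\}$ or $\{i_1,i_2,i_3,i_4\}$. The schedule $(c_1,1),(c_2,2),(c_1,1)$ reaches $S$.
\end{example}

\subsection{Greedy Runs}

In the \emph{greedy run} of a schedule, a stage of size $s$ takes the first $s$ untaken agents on its list, or all of them if fewer remain. This run need not have maximum cardinality, but it controls the outcome of SCU.

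\begin{lemma}\label{lem:scu}
SCU serves every agent taken in the greedy run of the same schedule. In particular, if the greedy run has maximum cardinality, the two serve the same set.
\end{lemma}

\begin{proof}
Split each stage into numbered slots, and order the slots by stage and then by number. View the greedy matching $\gamma$ and the SCU matching $\mu$ as matchings of slots, placing the agents of each stage in priority order. Each slot filled by $\gamma$ holds the best agent on its list who is not in an earlier slot.

Suppose that $i_0$ is served by $\gamma$ and not by $\mu$. Follow the maximal alternating path $i_0,p_1,i_1,p_2,\dots$ with $\gamma(p_j)=i_{j-1}$ and $\mu(p_j)=i_j$. It cannot end at a slot, since it would then augment $\mu$. So it ends at an agent not served by $\gamma$. Switching $\mu$ along the path gives a matching $\mu'$ that fills the same slots and is therefore optimal.

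Let $p_j$ be the earliest slot on the path. In $\gamma$, agent $i_j$ is unserved or in a later slot, so the stage of $p_j$ ranks $i_{j-1}$ above $i_j$. In $\mu$, agent $i_{j-1}$ is unserved or in a later slot. Such a slot belongs to a later stage, because $i_{j-1}$ outranks $\mu(p_j)$. Hence $i_{j-1}$ was uncommitted when SCU examined her at the stage of $p_j$. All commitments at that time occupied slots before $p_j$, and $\mu'$ preserves those slots. SCU would thus have committed her to this stage, a contradiction.
\end{proof}

We also need runs in a matroid $M$ on $I$, with rank function $\rho$ and closure $\cl$. The taken set $Y$ is initially empty and always independent, and $\cl(Y)$ is the current \emph{span}. A stage of size $s$ scans its list, takes each agent outside the current span, and stops once it has taken $s$ agents or the list ends. The number it takes is its \emph{gain}. The scanned prefix lies in the resulting span. A stage is \emph{short} if its gain is less than its size, in which case its entire list lies in the resulting span. The greedy run is the run in the free matroid.

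\begin{lemma}\label{lem:mono}
Consider two stages with lists $L,L'$, sizes $s\le s'$ and initial spans $X\subseteq X'$, where $L$ is a prefix of $L'$. The final span of the first is contained in that of the second. If $L=L'$ and $s=s'$, the gain of the first is at least that of the second.
\end{lemma}

\begin{proof}
By submodularity, $\rho(P\mid X)=\rho(P\cup X)-\rho(X)$ is nonincreasing in $X$. Let $P$ and $P'$ be the scanned prefixes. If $P'$ were a proper prefix of $P$, then $P'\ne L'$ and $s'=\rho(P'\mid X')\le\rho(P'\mid X)<s$, which is impossible. So $\cl(X\cup P)\subseteq\cl(X'\cup P')$. The second claim holds because the gain equals $\min\{s,\rho(L\mid X)\}$.
\end{proof}

\subsection{List Systems}

A \emph{list system} is a set $K$ of categories with lists $L_c$ and integer demands $b_c\ge0$. Let $N(A)$ be the set of agents on the lists of $A\subseteq K$. An \emph{assignment} consists of pairwise disjoint sets $\tau(c)\subseteq L_c$ with $|\tau(c)|=b_c$. The system is \emph{feasible} if it has an assignment. In a schedule for a list system, the sizes of the stages of $c$ sum to $b_c$. The \emph{shortfall} of the schedule is $b(K)$ minus the number of agents taken in its greedy run.

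Given a target $S$ with witness $\nu$, the \emph{list system of $\nu$} has $K=C$ and $b_c=|\nu(c)|$, and $L_c$ is the longest prefix of the list of $c$ contained in $S$.

\begin{lemma}\label{lem:reduce}
The list system of $\nu$ is feasible. If it has a schedule with shortfall $D$ whose word contains every category, then $R$ has a schedule with the same word that misses at most $D$ members of $S$.
\end{lemma}

\begin{proof}
Respect for priorities gives $\nu(c)\subseteq L_c$, so $\nu$ is an assignment. The greedy run of the given schedule takes $|S|-D$ members of $S$. Restore the full lists, and enlarge one stage of each category $c$ by $q_c-b_c$. By Lemma~\ref{lem:mono}, applied stage by stage, the new greedy run still takes these agents. By Lemma~\ref{lem:scu}, SCU serves them.
\end{proof}

\section{Dividing Each Category Once Reaches Every Target}

In this section we show that the number of stages need not depend on the size of the market.

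\begin{theorem}\label{thm:exact}
For every reserve system, target $S$ and category $r$, some schedule reaches $S$ while keeping $r$ whole and giving every other category at most two stages. It has at most $2k-1$ stages and can be computed from a witness in polynomial time.
\end{theorem}

We first describe which agents can be taken without harming a feasible set $T$ of categories. Call $Y\subseteq I$ \emph{spare} if some assignment for $T$ avoids $Y$. The sets $\tau(T)$ are the bases of a transversal matroid, so the spare sets are the independent sets of its dual, denoted $M_T$. For spare $Y$, call $A\subseteq T$ \emph{$Y$-tight} if $|N(A)\setminus Y|=b(A)$.

\begin{lemma}\label{lem:tight}
Every spare set $Y$ has a largest $Y$-tight set $A(Y)$, and $A(Y)\subseteq A(Y')$ for spare $Y'\supseteq Y$. If $\tau$ is an assignment for $T$ that avoids $Y$, then in $M_T$
\[
\cl(Y)=Y\cup N(A(Y))=Y\cup\tau(A(Y)).
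\]
\end{lemma}

\begin{proof}
The function $A\mapsto|N(A)\setminus Y|-b(A)$ is submodular, nonnegative and zero at $\emptyset$. Its zeros are therefore closed under union. Passing to $Y'$ cannot increase the function and keeps it nonnegative, so zeros remain zeros. By Hall's theorem, for $i\notin Y$ the set $Y\cup\{i\}$ fails to be spare exactly when $i\in N(A)$ for a $Y$-tight set $A$. This gives the first equality. The second holds because $\tau(A(Y))$ is a subset of $N(A(Y))\setminus Y$ of the same size.
\end{proof}

Our schedules are concatenations of parts of the following kind.

\begin{definition}[Layer]
Let $F\subseteq I$. A layer over $F$ is a set $B$ of categories, with prefixes $P_c$ of their lists and pairwise disjoint sets $\sigma(c)\subseteq P_c\setminus F$, such that $P_c\subseteq F\cup\sigma(B)$ for all $c\in B$. We say that $c$ receives $\sigma(c)$.
\end{definition}

A layer defines a feasible list system with lists $P_c\setminus F$ and demands $|\sigma(c)|$, whose agents are exactly $\sigma(B)$. A schedule for it with zero shortfall takes all of these agents, and no stage needs to look beyond its prefix. Consequently, \emph{if this schedule is run on the full lists when exactly $F$ has been taken, it takes exactly $\sigma(B)$.} Below, the prefix of a category is its whole list unless we specify otherwise.

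\begin{proposition}\label{prop:root}
For every feasible list system $K$ and every $r\in K$, some schedule with zero shortfall gives $r$ one stage and every other category one or two stages.
\end{proposition}

We call $r$ the \emph{root}. The idea is to divide one other category at the moment when the root becomes tight. Each of its two parts is then the root of a smaller problem, so it is never divided again.

\begin{proof}
We use induction on $|K|$. If $K=\{r\}$, one stage suffices. Otherwise choose $a\ne r$ and put $T=K\setminus\{a\}$. By feasibility, $L_a$ contains a spare set of size $b_a$. A single stage $(a,b_a)$ run in $M_T$ therefore takes $b_a$ agents, say $y_1,\dots,y_{b_a}$ in this order. For $0\le j\le b_a$, let $Y_j=\{y_1,\dots,y_j\}$ and $A_j=A(Y_j)$, and let $Q_j$ be the prefix of $L_a$ ending at $y_j$, with $Q_0$ empty. Put $A_{-1}=\emptyset$.

Fix an assignment $\tau$ for $T$ that avoids $Y_{b_a}$. For $j\ge1$ we have $Q_j\subseteq\cl(Y_{j-1})\cup\{y_j\}$. So for $0\le j\le b_a$, Lemma~\ref{lem:tight} gives $A_{j-1}\subseteq A_j$ and
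\begin{equation}\label{eq:incl}
N(A_j)\subseteq Y_j\cup\tau(A_j),\qquad Q_j\subseteq Y_j\cup\tau(A_{j-1}).
\end{equation}
In each part below, a category $c\in T$ receives $\tau(c)$.

\smallskip\noindent\textbf{Case 1: $r\notin A_{b_a}$.}
By \eqref{eq:incl}, the set $A_{b_a}\cup\{a\}$ is a layer over $\emptyset$, where $a$ has prefix $Q_{b_a}$ and receives $Y_{b_a}$. It omits $r$, so we can schedule it by induction with root $a$. After its agents are deleted, $\tau$ shows that $T\setminus A_{b_a}$ is feasible. Schedule this system next, by induction with root $r$.

\smallskip\noindent\textbf{Case 2: $r\in A_{b_a}$.}
Let $x\ge0$ be least with $r\in A_x$. We concatenate three parts.
\begin{enumerate}
\item By \eqref{eq:incl}, the set $A_{x-1}\cup\{a\}$ is a layer over $\emptyset$, where $a$ has prefix $Q_x$ and receives $Y_x$. Schedule it with root $a$.
\item By \eqref{eq:incl}, the set $A_x\setminus A_{x-1}$ is a layer over $Y_x\cup\tau(A_{x-1})$. Schedule it with root $r$.
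\item Now exactly $Y_x\cup\tau(A_x)$ has been taken. Delete these agents and give $a$ the demand $b_a-x$. Then $K\setminus A_x$ is feasible, since $a$ can receive $Y_{b_a}\setminus Y_x$. Schedule it with root $a$.
\end{enumerate}
Induction applies because the first and third parts omit $r$, and the second omits $a$. Category $a$ has one stage in each of two parts. Every other category appears in one part only, and $r$ is the root of its part.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Apply Proposition~\ref{prop:root} to the list system of a witness, and then apply Lemma~\ref{lem:reduce}. A recursive step replaces $K$ by systems $K_j$ with $\sum_j(|K_j|-1)=|K|-2$, so there are $k-1$ steps in total. Each step needs polynomially many bipartite matching computations. These test spareness and hence give the closures, and $A(Y)=\{c\in T:L_c\subseteq\cl(Y)\}$ by Lemma~\ref{lem:tight} and the maximality of $A(Y)$.
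\end{proof}

\section{The Cost of Using Fewer Stages}

In this section we show that Theorem~\ref{thm:exact} is optimal, and we measure the loss when more categories stay whole.

\subsection{A Lower Bound}

\begin{theorem}\label{thm:lower}
Let $2\le m\le k$ and $\lambda\ge1$ be integers. There are a reserve system with $k$ categories of capacity $\lambda m$, whose lists follow one common priority order, and a target $S$ of size $k\lambda m$ with the following property. Every schedule with at least $m$ whole categories misses at least $\lambda\lfloor m^2/4\rfloor$ members of $S$. In particular, this holds for every schedule with at most $2k-m$ stages.
\end{theorem}

\begin{proof}
Put $h=\lfloor m/2\rfloor$ and $g=\lceil m/2\rceil$. A set $Z$ of $k\lambda h$ agents is eligible for all categories. For each $c$, a set $V_c$ of $\lambda g$ agents and a set $O_c$ of $\lambda m$ agents are eligible for $c$ only. The common order ranks $Z$ first, then all sets $V_c$, and then all sets $O_c$. Giving each category $c$ the set $V_c$ and $\lambda h$ members of $Z$ uses every unit and respects priorities. So $S=Z\cup\bigcup_cV_c$ is a target.

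Fix a schedule. Because of the sets $O_c$, its greedy run uses every unit, so by Lemma~\ref{lem:scu} it serves the same set as SCU. Let $z_c$ be the number of members of $Z$ that $c$ takes in this run. All of $Z$ is taken, so $\sum_cz_c=k\lambda h$. Category $c$ has $\lambda m-z_c$ units left for $V_c$, so it leaves $(z_c-\lambda h)^+$ of these agents unserved. The number of missed agents is thus
\[
D=\sum_c(z_c-\lambda h)^+=\sum_c(\lambda h-z_c)^+ .
\]
Consider the stage that takes the last member of $Z$. A whole category before it has $z_c=\lambda m$, and a whole category after it has $z_c=0$. At least $m-1=h+g-1$ whole categories are of these two kinds. Hence at least $h$ come before it or at least $g$ come after it. The first sum in the former case, and the second sum in the latter, gives $D\ge\lambda hg=\lambda\lfloor m^2/4\rfloor$.

Finally, a schedule with $j$ whole categories has at least $2k-j$ stages.
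\end{proof}

Taking $m=2$ shows that $2k-2$ stages can be forced to miss a fraction $1/(2k)$ of a target, in arbitrarily large markets.

\subsection{A Matching Upper Bound}

\begin{theorem}\label{thm:partial}
Let $S$ be a target with witness $\nu$, and let $U\subseteq C$. Some schedule keeps every category of $U$ whole, gives every other category at most two stages, and misses at most $\lfloor|\nu(U)|/4\rfloor$ members of $S$.
\end{theorem}

By Theorem~\ref{thm:lower} with $\lambda=1$ and $m=|U|$, this bound is attained for every $k$ and every $U$ with $|U|\ge2$. The constant $1/4$ itself is attained when $|U|$ is even. For odd $|U|\ge3$, it is attained by adding to an even instance a whole category with no eligible agents.

For the proof, we let the categories of $U$ pick in the matroid $M_{C\setminus U}$, so that they never harm the other categories. Proposition~\ref{prop:root} then turns this constrained run into an ordinary schedule. The next lemma supplies the order of $U$.

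\begin{lemma}\label{lem:order}
Let $M$ be a matroid on $I$, and let $U$ be a list system with $\rho(N(A))\ge b(A)$ for all $A\subseteq U$. For some order of $U$, the run in $M$ with one stage of size $b_c$ for each $c\in U$ has total gain at least $\frac34b(U)$.
\end{lemma}

\begin{proof}
Categories of zero demand can be placed anywhere, so assume that all demands are positive. We consider words over $U$ that contain every category, and we run \emph{every} occurrence of $c$ as a stage of the full size $b_c$. Let $x_c$ be the total gain of the occurrences of $c$, and put $f_c=x_c/b_c$.

After a short stage of $c$, its later occurrences gain nothing. Hence its first occurrence gains $\min\{b_c,x_c\}$. By Lemma~\ref{lem:mono}, deleting all occurrences other than the first ones can only shrink the spans, and so does not reduce these gains. It suffices to find a word with
\[
D:=\sum_{c\in U}(b_c-x_c)^+\le b(U)/4 .
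\]

Call $A\subseteq U$ \emph{closed} if some prefix of the word uses only categories of $A$ and ends with $N(A)$ in the span. The gain of this prefix is at least $\rho(N(A))$, so a closed set satisfies $x(A)\ge b(A)$. The union of two closed sets is closed, as the longer of their prefixes shows. Call a category $e$ with $f_e<1$ \emph{settled} if it lies in a closed set $A$ with $f_c\le1+f_e$ for all $c\in A$.

\smallskip\noindent\textbf{Step 1: In some word, every category $e$ with $f_e<1$ is settled.}
Start with any order of $U$. While some $e$ with $f_e<1$ is not settled, add an occurrence of $e$ at the front. The \emph{value} of this move is $f_e$ just before the move. Only finitely many values are possible.

Suppose that the process never stops. Let $A$ be the set of categories moved infinitely often, and let $u<1$ be the largest value that occurs infinitely often. After some time $t_0$, all moves use categories of $A$ and have values at most $u$. Choose a move of value $u$, of a category $e\in A$, before which every category of $A$ has been moved at least twice since $t_0$. Consider the word just before this move, and its prefix $W$ of occurrences added since $t_0$.

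For $c\in A$, the second occurrence of $c$ lies in $W$. Just before the latest move of $c$, it was the first occurrence and gained at most $ub_c$. Adding stages at the front only enlarges the span that precedes it, so by Lemma~\ref{lem:mono} it still gains at most $ub_c<b_c$. It is therefore short, so $W$ spans $L_c$ and $x_c\le(1+u)b_c$. Thus $A$ is closed and $e$ is settled, a contradiction.

\smallskip\noindent\textbf{Step 2: Such a word has $D\le b(U)/4$.}
A category with $f_c<1$ has $b_c-x_c$ \emph{missing units}, each labeled $f_c$. A category with $f_c>1$ has $x_c-b_c$ \emph{excess units}, each labeled $f_c-1$. Let $\alpha_1\le\dots\le\alpha_D$ and $\beta_1\le\beta_2\le\cdots$ be the labels of the two kinds.

Fix $j\le D$. For each $e$ with $f_e\le\alpha_j$, take a closed set showing that $e$ is settled, and let $A$ be the union of these sets. The categories of $A$ have at least $j$ missing units. Since $x(A)\ge b(A)$, they also have at least $j$ excess units, all with labels at most $\alpha_j$. Hence $0<\beta_j\le\alpha_j<1$.

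Give a missing unit with label $\alpha$ the weight $1/(1-\alpha)$, and an excess unit with label $\beta$ the weight $1/\beta$. The units of a category with $f_c\ne1$ have total weight $b_c$. Therefore
\[
b(U)\ \ge\ \sum_{j=1}^D\Big(\frac1{1-\alpha_j}+\frac1{\beta_j}\Big)\ \ge\ \sum_{j=1}^D\frac1{\alpha_j(1-\alpha_j)}\ \ge\ 4D. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
By Theorem~\ref{thm:exact} we may assume $U\ne\emptyset$. Work in the list system of $\nu$, and put $T=C\setminus U$. For $A\subseteq U$, the set $\nu(A)\subseteq N(A)$ is independent in $M_T$ and has size $b(A)$. So Lemma~\ref{lem:order} applies to $M_T$ and gives an order $u_1,\dots,u_m$ of $U$. Let $Y_j$ be the set taken by the first $j$ stages of this run. Then $|Y_m|\ge\frac34b(U)$.

Fix an assignment $\tau$ for $T$ that avoids $Y_m$. Put $Y_0=A_0=F_0=\emptyset$, and for $j\ge1$ put $A_j=A(Y_j)$ and $F_j=Y_j\cup\tau(A_j)$. By Lemma~\ref{lem:tight}, the sets $A_j$ are nested and $F_j=\cl(Y_j)$ for $j\ge1$. So $F_j$ contains both $N(A_j)$ and the prefix scanned by $u_j$. It follows that
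\[
B_j=(A_j\setminus A_{j-1})\cup\{u_j\}
\]
is a layer over $F_{j-1}$, where $u_j$ has its scanned prefix and receives $Y_j\setminus Y_{j-1}$, and each other category $c$ receives $\tau(c)$.

Schedule $B_1,\dots,B_m$ in turn by Proposition~\ref{prop:root}, with $u_j$ as the root of $B_j$. After the $j$th layer, exactly $F_j$ has been taken. The categories of $T\setminus A_m$, if any, are still feasible by $\tau$, and we schedule them last by Proposition~\ref{prop:root}. Each category of $U$ has one stage, each other category has one or two, and $b(T)+|Y_m|$ agents are taken. Enlarge the stage of each $u_j$ to size $b_{u_j}$, which by Lemma~\ref{lem:mono} loses no agent. The shortfall is an integer at most $b(U)/4$, and Lemma~\ref{lem:reduce} applies.
\end{proof}

Let $\Lambda(k,n)$ be the supremum, over reserve systems with $k$ categories and their nonempty targets, of the least fraction of the target missed by a schedule with at most $n$ stages.

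\begin{corollary}\label{cor:trade}
We have $\Lambda(k,2k-1)=0$. For $2\le m\le k$,
\[
\frac{\lfloor m^2/4\rfloor}{mk}\ \le\ \Lambda(k,2k-m)\ \le\ \frac m{4k},
\]
and the two bounds coincide when $m$ is even.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:exact}, and the lower bound is Theorem~\ref{thm:lower}. For the upper bound, apply Theorem~\ref{thm:partial} with $U$ consisting of the $m$ categories with the smallest $|\nu(c)|$. Then $|\nu(U)|\le m|S|/k$.
\end{proof}

\section{Fixed Sequences of Categories}

In this section the word $w$ is fixed and contains every category. Only the stage sizes, which may be zero, depend on the instance and the target. One parameter of $w$ determines its guarantee. Subsequences need not be contiguous.

\begin{definition}[Depth]\label{def:depth}
The depth of $w$ is the largest $d\le k$ such that every sequence of at most $d$ distinct categories is a subsequence of $w$.
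\end{definition}

\begin{theorem}\label{thm:word}
Let $w$ have depth $d$. If $d=k$, every target of every reserve system on $C$ is reached by a schedule with word $w$. If $d<k$, every target $S$ has a schedule with word $w$ that misses at most $|S|/(d+1)$ agents, and for some reserve system and nonempty target no such schedule misses fewer.
\end{theorem}

\begin{proof}
\textbf{Upper bound.}
Work in the list system of a witness $\nu$. Initially place all $b_c$ units of each category $c$ at its last occurrence in $w$. While the greedy run has a short stage that is not the first occurrence of its category, move one unit from it to the previous occurrence of that category. Units only move left, so the process ends.

Let $X_p$ be the set taken by the first $p$ stages. Removing a unit from a short stage does not change the run, and adding a unit can only enlarge each $X_p$, by Lemma~\ref{lem:mono}. Thus, once a unit of $c$ has left position $p$, the inclusion $L_c\subseteq X_p$ holds permanently. The final schedule therefore has two properties.
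\begin{enumerate}
\item[(a)] If $c$ takes an agent at position $p$, then $L_c\subseteq X_{p'}$ for every later occurrence $p'$ of $c$, because a unit has passed through $p'$.
\item[(b)] If $c$ takes fewer than $b_c$ agents, then its first occurrence is short, so $L_c\subseteq X_p$ for every occurrence $p$ of $c$.
\end{enumerate}

Call $c_1,\dots,c_\ell$ a \emph{chain} if $c_1$ takes fewer than $b_{c_1}$ agents, each $c_{j+1}$ takes an agent on $L_{c_j}$, and $L_{c_\ell}$ contains an untaken agent. We claim that every chain involves more than $d$ distinct categories. If not, cutting out repetitions gives a chain of $\ell\le d$ distinct categories, which occur in $w$ at positions $p_1<\dots<p_\ell$. By (b), $L_{c_1}\subseteq X_{p_1}$. If $L_{c_j}\subseteq X_{p_j}$, then $c_{j+1}$ takes an agent at a position at most $p_j$, and (a) gives $L_{c_{j+1}}\subseteq X_{p_{j+1}}$. So all of $L_{c_\ell}$ is taken, a contradiction.

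Let $D$ be the shortfall, and give each category $c$ exactly $b_c$ slots. The witness fills every slot, while the greedy matching leaves $D$ slots empty. Their symmetric difference contains $D$ vertex-disjoint alternating paths, each leading from an empty slot to an untaken agent. The categories along such a path form a chain. If $d=k$ there is no chain, so $D=0$. Otherwise each path contains at least $d+1$ of the $|S|$ slots, so $D\le|S|/(d+1)$. Now apply Lemma~\ref{lem:reduce}.

\smallskip\noindent\textbf{Lower bound.}
Let $c_1,\dots,c_{d+1}$ be distinct categories that do not form a subsequence of $w$. Give them capacity one, with the list $i_1,o_1$ for $c_1$ and the list $i_{j-1},i_j,o_j$ for $c_j$ when $j\ge2$. The other categories have no eligible agents. Matching $i_j$ to $c_j$ shows that $S=\{i_1,\dots,i_{d+1}\}$ is a target.

Every greedy run takes $d+1$ agents, so it serves the same set as SCU. If this set is $S$, then $c_1$ takes $i_1$, and by induction $c_j$ takes $i_j$. But $c_j$ takes $i_j$ only after $i_{j-1}$ has been taken. Then $c_1,\dots,c_{d+1}$ is a subsequence of $w$, a contradiction. So at least one of the $d+1$ members of $S$ is missed.
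\end{proof}

The word of the hybrid policy is $c_0c_1\cdots c_{k-1}c_0$, once ties among the reserved categories are broken by index as in SCU. For $k=2$ it has depth two and reaches every target. For $k\ge3$ it omits the subsequence $c_2c_1$, so its depth is one and its worst-case loss over all reserve systems is one half.

The instance in the lower bound was chosen to defeat a given word. For reaching all targets exactly, a single instance defeats every word of depth less than $k$.

\begin{theorem}\label{thm:single}
For every $k$, there is a reserve system with $k$ categories, $O(k^2)$ agents and a common priority order, all of whose targets are reached by schedules with word $w$ if and only if $w$ has depth $k$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:word}. For necessity, give each category capacity $k+1$. Let $Z_1,\dots,Z_k$ be disjoint sets of agents eligible for all categories, with $|Z_j|=k+1-j$. Category $c$ also has private agents $v_{c,1},\dots,v_{c,k+1}$, and its list is
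\[
v_{c,1},\ Z_1,\ v_{c,2},\ Z_2,\ \dots,\ v_{c,k},\ Z_k,\ v_{c,k+1}.
\]
If each $Z_j$ is ordered in the same way in all lists, the lists follow a common order. Let $c_1,\dots,c_k$ be any permutation of $C$. Giving $c_j$ the set $Z_j$ and its first $j$ private agents uses every unit and respects priorities, so it defines a target $S$.

Suppose that a schedule with word $w$ reaches $S$. Every category has $k+1$ private agents, so the greedy run uses every unit and, by Lemma~\ref{lem:scu}, takes exactly $S$. Thus $c_j$ takes $j$ private agents and never passes $v_{c_j,j+1}$. Its other $k+1-j$ agents lie in $Z_1\cup\dots\cup Z_j$, and induction on $j$ shows that they are exactly $Z_j$. Category $c_{j+1}$ first takes a member of $Z_{j+1}$ only after all of $Z_j$ has been taken. Hence $c_1\cdots c_k$ is a subsequence of $w$.
\end{proof}

\begin{corollary}
The shortest word that reaches all targets of all reserve systems with $k$ categories has length $(1-o(1))k^2$. For $0<\varepsilon\le1/2$, the shortest word with worst-case loss at most $\varepsilon$ has length $\Theta(k\min\{k,1/\varepsilon\})$.
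\end{corollary}

\begin{proof}
For $d\le k$, repeating an order of $C$ exactly $d$ times gives a word of length $dk$ and depth at least $d$. \citet{KK} proved that, for every $\delta>0$, a word containing all permutations of $k$ letters as subsequences has length at least $k^2-O_\delta(k^{7/4+\delta})$. With Theorem~\ref{thm:word}, this gives the first claim.

For the second claim, the required depth is $d=\min\{k,\lceil1/\varepsilon\rceil-1\}$. In a word of depth at least $d$, choose $d$ categories successively, each time advancing to the unchosen category whose next occurrence is latest. The depth guarantees that these occurrences exist. The $j$th choice advances at least $k-j+1$ positions, so the length is at least $dk/2$.
\end{proof}

\section{Conclusion}

With strict priorities, SCU can serve any set of agents allowed by the four axioms in $2k-1$ stages, and no smaller bound is possible. The worst-case loss grows essentially linearly as stages are removed. Fixing the sequence of categories in advance raises the required number of stages from linear to quadratic in $k$.

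Two limits of these results should be noted. They do not extend from served sets to matchings: if two categories of capacity $n$ share a list of $2n$ agents, the matching that alternates between them needs $2n$ stages. Also, the incentive properties in \citep{Sun} concern a fixed schedule, and we make no incentive claim for an authority that chooses the schedule from the agents' reports.

We leave open the exact value of $\Lambda(k,2k-m)$ for general odd $m$. Our proof of Theorem~\ref{thm:partial} gives no polynomial bound on the number of moves in Lemma~\ref{lem:order}, so we also leave open whether its schedule can be found in polynomial time.

\end{document}
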